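\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fd}{\partial_t^{\beta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf The backward problem for periodic Hamilton-Jacobi equations with Caputo time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the backward problem for periodic Hamilton-Jacobi equations with a Caputo time derivative of order $\beta\in(0,1)$ and a coercive Hamiltonian $H(x,p)$ satisfying the standard continuity assumption. For every $\beta$, the profiles reached at a time $T>0$ from continuous initial data are exactly the viscosity solutions of $H(x,Dv)=f$ with $f$ continuous. If $\beta$ does not exceed an explicit critical order $\beta_*\approx0.235$, the profile determines the initial datum, with H\"older stability, whether or not shocks have formed. For every $\beta>\beta_*$ and in every dimension $d\ge3$, uniqueness fails for some convex Hamiltonian depending on $x$.
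\end{abstract}

\begin{description}
\item[{\bf AMS subject classification}:] 35R11, 35F21, 35R30, 49L25.
\item[{\bf Keywords}:] Caputo time derivative, fractional Hamilton-Jacobi equation, reachable set, backward uniqueness, critical order.
\end{description}

\section{Introduction}

An equation with a fractional time derivative describes a system whose evolution depends on its whole past. For Hamilton-Jacobi equations of this kind, viscosity solutions were introduced in \cite{gn,ty}, and H\"older estimates and large time behavior were studied in \cite{lty}. Camilli, De Maio and Iacomini \cite{cdi} proposed to represent the solution by evaluating the Hopf-Lax formula at a random time and taking the average. Their numerical tests on this formula suggest two effects: a corner of the initial datum is smoothed at once, and yet it leaves a trace at later times. This raises two questions. Which functions can occur as the solution at a given time? How much of the initial datum can be recovered from them?

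For the classical problem
\begin{equation}\label{HJ}
\begin{cases}
\partial_tu+H(Du)=0 & (x,t)\in\R^d\times(0,\infty),\\
u(x,0)=g(x) & x\in\R^d,
\end{cases}
\end{equation}
with $H$ convex, the answers are known, see \cite{bcjs,cp,ez,ez2}. If $H(p)=|p|^2/2$, for instance, a Lipschitz function $v$ is reached at time $T$ if and only if $D^2v\le I/T$. The initial data leading to $v$ form a cone, in general of infinite dimension, because the information carried by a characteristic is lost when it enters a shock.

Here we answer these questions for the problem
\begin{equation}\label{HJf}
\begin{cases}
\fd u+H(x,Du)=0 & (x,t)\in\T^d\times(0,\infty),\\
u(x,0)=g(x) & x\in\T^d,
\end{cases}
\end{equation}
where $\T^d=\R^d/\mathbb{Z}^d$, $g$ is continuous and
\[
\fd u(x,t)=\frac1{\Gamma(1-\beta)}\int_0^t\frac{\partial_su(x,s)}{(t-s)^\beta}\,ds,\qquad 0<\beta<1 .
\]
The Hamiltonian is coercive and satisfies the usual continuity condition \eqref{H1}. It need not be convex. Let $S_Tg$ denote the viscosity solution at time $T$.

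We first prove that, for every $\beta$ and $T$, the range of $S_T$ is
\[
\cV=\{v\in C(\T^d):\ H(x,Dv)=f\text{ in the viscosity sense for some }f\in C(\T^d)\}
\]
(Theorem \ref{reach}). This set depends neither on $T$ nor on $\beta$, and it contains $C^1(\T^d)$. As a by-product, the formula of \cite{cdi} does not in general give the viscosity solution, a question left open in \cite[Remark 3.4]{cdi}.

The injectivity of $S_T$ does depend on the order. Set
\begin{equation}\label{Theta}
\Theta(\beta,\gamma)=\frac{\gamma\,\Gamma(1-\beta)\,\Gamma(1+\beta-\gamma)}{2\beta\,\Gamma(1-\gamma)}
\end{equation}
and let $\beta_*$ be the unique solution of $\max_{\beta\le\gamma\le1}\Theta(\beta,\gamma)=1$. Numerically, $\beta_*\approx0.235$. For $\beta\le\beta_*$ we show that $S_T$ is a bijection from $C(\T^d)$ onto $\cV$, and that $g$ depends on the pair $(v,f)$ in a locally H\"older continuous way (Theorem \ref{unique}). Thus solutions may have shocks, but the shocks destroy no information. The number $\beta_*$ is optimal: for every $\beta>\beta_*$ and $d\ge3$ there is a convex Hamiltonian $H(x,p)$ of quadratic growth for which two different Lipschitz data give the same profile at time $T$ (Theorem \ref{sharp}).

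The closest earlier results concern fractional diffusion. Sakamoto and Yamamoto \cite{sy} proved that the backward problem is well posed for a symmetric elliptic operator when the final datum lies in its domain. Non-symmetric operators are treated in \cite{fly}, logarithmic convexity in \cite{cmy} and semilinear perturbations in \cite{thnz}. On the other hand, two trajectories of a linear Caputo system can meet \cite{ct}. These works rest on spectral decompositions and on the Mittag-Leffler function, which have no counterpart for \eqref{HJf}. We use the maximum principle instead. If two solutions agree at time $T$, so do their Caputo derivatives, and this is a moment condition on the past of their difference. Under this condition $(T-t)^\gamma$ becomes a barrier precisely when $\Theta(\beta,\gamma)\ge1$.

In Section \ref{sec:cauchy} we collect the properties of \eqref{HJf} that we need. Section \ref{sec:reach} identifies the reachable set, and Section \ref{sec:unique} contains the uniqueness and stability result. The counterexample is built in Section \ref{sec:example}.

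\section{The Caputo derivative and the Cauchy problem}\label{sec:cauchy}

We write $\|\cdot\|$ for the norm of $C(\T^d)$ and $u(t)$ for $u(\cdot,t)$. Functions of time are extended to $t<0$ by their initial value. As in \cite{gn,ty}, the Caputo derivative is taken in the form obtained by integrating by parts,
\begin{equation}\label{marchaud}
\fd f(t)=\frac1{\Gamma(1-\beta)}\int_0^\infty\big(f(t)-f(t-r)\big)\nu(r)\,dr,\qquad \nu(r)=\beta r^{-1-\beta}.
\end{equation}
Note that $\int_r^\infty\nu=r^{-\beta}$ and $\fd t^\beta=\Gamma(1+\beta)$. Our assumptions are that $H\in C(\T^d\times\R^d)$ and that, for some modulus of continuity $\omega$,
\begin{gather}
|H(x,p)-H(y,p)|\le\omega\big(|x-y|(1+|p|)\big),\label{H1}\\
H\ge0,\qquad \lim_{|p|\to\infty}\min_xH(x,p)=+\infty.\label{H2}
\end{gather}
The condition $H\ge0$ is only a normalization, since adding a constant to $H$ changes every solution by the same multiple of $t^\beta$. Condition \eqref{H1} is automatic when $H$ does not depend on $x$.

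\begin{definition}
Let $0<T\le\infty$. A function $u\in C(\T^d\times[0,T))$ is a viscosity subsolution of $\fd u+H(x,Du)=0$ if, whenever $\varphi\in C^1$ and $u-\varphi$ has a local maximum at $(x,t)$ with $t>0$, the integral \eqref{marchaud} for $u(x,\cdot)$ converges at $t$ and
\[
\fd u(x,t)+H(x,D\varphi(x,t))\le0 .
\]
Supersolutions are defined symmetrically, and a solution is both.
\end{definition}

This is the formulation of \cite[Lemma 2.9]{gn}. There $T$ is finite and the inequalities are also imposed at the final time, which makes no difference by the usual penalization with $\eps/(T-t)$. The next result is proved in \cite[Sections 3 and 4]{gn}.

\begin{proposition}\label{wellposed}
Let $H$ be continuous and satisfy \eqref{H1}. A subsolution which lies below a supersolution at $t=0$ does so at all times. For every $g\in C(\T^d)$, problem \eqref{HJf} has a unique viscosity solution $u(t)=S_tg$.
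\end{proposition}

In particular $\|S_tg-S_t\tilde g\|\le\|g-\tilde g\|$. The following two standard lemmas, which do not use \eqref{H2}, allow us to argue at a fixed time.

\begin{lemma}\label{slices}
Let $u\in C(\T^d\times[0,T))$ be locally Lipschitz continuous in $t\in(0,T)$, uniformly in $x$. Then $\fd u$ is continuous for $t>0$, and $u$ is a viscosity solution if and only if, for every $t\in(0,T)$, the function $v=u(t)$ is a viscosity solution of $H(x,Dv)=-\fd u(x,t)$.
\end{lemma}
\begin{proof}
Continuity follows by dominated convergence, and the ``if'' part is immediate. Conversely, let $u(t_0)-\varphi$ have a strict local maximum at $x_0$. Then $u(x,t)-\varphi(x)-(t-t_0)^2/\eps$ has local maximum points converging to $(x_0,t_0)$ as $\eps\to0$, and we pass to the limit in the subsolution inequality. Minima are treated in the same way.
\end{proof}

\begin{lemma}\label{kato}
Let $v_i,f_i\in C(\T^d)$ and $H(x,Dv_i)=f_i$ in the viscosity sense, $i=1,2$. Then $f_1\ge f_2$ at some maximum point of $v_1-v_2$.
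\end{lemma}
\begin{proof}
Let $(x_\eps,y_\eps)$ maximize $v_1(x)-v_2(y)-|x-y|^2/(2\eps)$ and set $p_\eps=(x_\eps-y_\eps)/\eps$. Then $|x_\eps-y_\eps|(1+|p_\eps|)\to0$ and, along a subsequence, $x_\eps$ and $y_\eps$ converge to a maximum point of $v_1-v_2$. By \eqref{H1},
$f_2(y_\eps)-f_1(x_\eps)\le H(y_\eps,p_\eps)-H(x_\eps,p_\eps)\to0$.
\end{proof}

By coercivity, a viscosity solution of $H(x,Dv)=f$ is Lipschitz continuous, with a constant depending only on $H$ and on a bound for $\|f\|$, and it satisfies the equation a.e. (see \cite{bcd}). Hence $v\in\cV$ determines $f$. We write $f=Av$, and observe that $Av\ge0$.

We need an auxiliary regularity estimate for data which are only continuous. For related results with more regular data see \cite{gn,g,gcl,lty}. Comparing a solution with its dilations in time is an idea of B\'enilan and Crandall \cite{bc}.

\begin{proposition}\label{reg}
Assume \eqref{H1}--\eqref{H2}. Let $g\in C(\T^d)$ and $u(t)=S_tg$. Then $u$ is nonincreasing in $t$, and for $t>0$ we have $u(t)\in\cV$ and $Au(t)=-\fd u(t)$. Moreover, for $0<s<t\le T$,
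\begin{equation}\label{est}
\|u(t)-u(s)\|\le C_\beta M\log\frac ts,\qquad \|Au(t)\|\le C_\beta Mt^{-\beta},
\end{equation}
where $C_\beta$ depends only on $\beta$ and
\[
M:=\|g-u(T)\|\le2\|g\|+\frac{T^\beta}{\Gamma(1+\beta)}\max_xH(x,0).
\]
\end{proposition}
\begin{proof}
We first replace $H$ by $H_\Lambda=\min\{H,\Lambda\}$, where $\Lambda>0$, and call $u$ the corresponding solution. For $\lambda>1$, the function $u_\lambda(x,t)=u(x,\lambda t)$ solves the equation with Hamiltonian $\lambda^\beta H_\Lambda$. Since $0\le\lambda^\beta H_\Lambda-H_\Lambda\le(\lambda^\beta-1)\Lambda$, comparison gives
\[
0\le u-u_\lambda\le(\lambda^\beta-1)\Lambda t^\beta/\Gamma(1+\beta).
\]
So $u$ is nonincreasing in $t$ and Lipschitz continuous in $t^\beta$. In particular Lemma \ref{slices} applies, and there is a smallest finite $N$ such that $\|u(t)-u(s)\|\le N\log(t/s)$ for $0<s<t\le T$. Set
\[
f=-\fd u\ge0,\qquad B=\Gamma(1-\beta)\sup_{0<t\le T}t^\beta\|f(t)\|.
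\]
Splitting \eqref{marchaud} at $r=\delta t$, with $0<\delta\le1/2$, we get
\begin{equation}\label{interp}
B\le\frac{2\beta}{1-\beta}N\delta^{1-\beta}+M\delta^{-\beta}.
\end{equation}
Suppose that $w=u-u_\lambda$ has a positive maximum over $\T^d\times[0,T/\lambda]$, attained at the time $t_0>0$. By Lemma \ref{kato} there is a maximum point $x_0$ of $w(t_0)$ with $f(x_0,t_0)\ge f(x_0,\lambda t_0)$. Since $w(0)=0$, formula \eqref{marchaud} gives
\[
\frac{t_0^{-\beta}\max w}{\Gamma(1-\beta)}\le\fd w(x_0,t_0)=\lambda^\beta f(x_0,\lambda t_0)-f(x_0,t_0)\le(\lambda^\beta-1)f(x_0,\lambda t_0).
\]
Hence $\max w\le(1-\lambda^{-\beta})B\le\beta B\log\lambda$, that is, $N\le\beta B$. Choosing $\delta$ small in \eqref{interp}, we obtain $N\le B\le C_\beta M$.

Now let $g\in C^1$ and $\Lambda_0=\max_xH(x,Dg(x))$. By comparison, $M\le\Lambda_0T^\beta/\Gamma(1+\beta)$ for every $T$. Therefore $f\le C\Lambda_0$ everywhere, with $C$ independent of $\Lambda$. If $\Lambda>C\Lambda_0$, the equations $H_\Lambda(x,Dv)=f(x,t)$ and $H(x,Dv)=f(x,t)$ have the same viscosity solutions. Thus $u$ solves \eqref{HJf}, and the result holds for such $g$.

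For continuous $g$, monotonicity and the first estimate in \eqref{est} follow by uniform approximation. Lemma \ref{slices} and \eqref{interp} then give the statements on $Au(t)$. The bound on $M$ follows by comparison with the subsolution $\min g-t^\beta\max_xH(x,0)/\Gamma(1+\beta)$.
\end{proof}

\section{The reachable set}\label{sec:reach}

\begin{theorem}\label{reach}
Assume \eqref{H1}--\eqref{H2}. For every $\beta\in(0,1)$ and $T>0$,
\[
S_T\big(C(\T^d)\big)=\cV .
\]
Moreover, if $S_Tg=v$, then
\begin{equation}\label{apriori}
v\le g\le v+\Gamma(1-\beta)T^\beta Av\qquad\text{in }\T^d.
\end{equation}
\end{theorem}
\begin{proof}
By Proposition \ref{reg}, $S_Tg\in\cV$. Set $c_T=\Gamma(1-\beta)T^\beta$ and
\[
Kg=T^\beta\int_0^T(S_{T-r}g-S_Tg)\,\nu(r)\,dr .
\]
In view of \eqref{marchaud}, the equation at time $T$ reads
\begin{equation}\label{final}
S_Tg+c_TAS_Tg=g+Kg .
\end{equation}
Monotonicity in time gives $S_Tg\le g$ and $Kg\ge0$, hence \eqref{apriori}.

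We claim that $K$ is continuous on $C(\T^d)$ and maps bounded sets to relatively compact sets. Let $K_\delta$ be defined as $K$, with the integral restricted to $(\delta,T-\delta)$. Since each $S_t$ is a contraction, $K_\delta$ is continuous. By the second estimate in \eqref{est} and coercivity, $K_\delta$ maps bounded sets to bounded sets of equi-Lipschitz functions. By the first estimate, $K_\delta\to K$ uniformly on bounded sets as $\delta\to0$. The claim follows.

Given $v\in\cV$, set $h=v+c_TAv\ge v$. The map
\[
g\longmapsto\max\{v,\ h-Kg\}
\]
is continuous, sends the closed convex set $\{g\in C(\T^d):v\le g\le h\}$ into itself, and has relatively compact image. By Schauder's theorem it has a fixed point $g$. Let $\bar v=S_Tg$. We have $g+Kg\ge h$, with equality where $g>v$. By \eqref{final},
\begin{equation}\label{obstacle}
\bar v-v\ge c_T(Av-A\bar v),\qquad\text{with equality on }\{g>v\}.
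\end{equation}
By Lemma \ref{kato}, $Av\ge A\bar v$ at some maximum point of $v-\bar v$. Hence $v\le\bar v$ in $\T^d$. Suppose that $\max(\bar v-v)>0$, and take a maximum point at which $A\bar v\ge Av$. At this point $g\ge\bar v>v$, so equality holds in \eqref{obstacle} and gives $\bar v-v\le0$, a contradiction. Therefore $S_Tg=v$.
\end{proof}

Let $E_t$ be the inverse of a $\beta$-stable subordinator. For $H(p)=|p|^2/2$, the formula proposed in \cite{cdi} is
\[
u_\beta(x,t)=\mathbb{E}\big[U(x,E_t)\big],\qquad U(x,r)=\min_{y\in\R^d}\Big\{\frac{|x-y|^2}{2r}+g(y)\Big\}.
\]

\begin{corollary}
Let $H(p)=|p|^2/2$. For every $\beta\in(0,1)$ and $T>0$ there is $g\in C^\infty(\T^d)$ such that $u_\beta(\cdot,T)\ne S_Tg$.
\end{corollary}
\begin{proof}
For continuous $g$ we have
\[
U(x+z,r)+U(x-z,r)-2U(x,r)\le\min\{|z|^2/r,\ 4\|g\|\}.
\]
The random variable $E_T$ has a bounded density (see \cite{ms}). Hence the second differences of $u_\beta(\cdot,T)$ are at most $C|z|^2\log(1/|z|)$ for small $z$. The function $v(x)=|\sin\pi x_1|^{3/2}$ violates this bound at the origin. Being of class $C^1$, it equals $S_Tg$ for some continuous $g$, and for this datum $u_\beta(\cdot,T)\ne S_Tg$. Both sides depend continuously on $g$, so we may take $g$ smooth.
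\end{proof}

\begin{remark}
The smoothing of corners seen in \cite[Section 4.2]{cdi} does hold for the viscosity solution. Let $d=1$, $H(p)=p^2/2$ and $v\in\cV$, and suppose that $v$ has one-sided derivatives $p_-<p_+$ at $x_0$. Then $p_\pm^2\le2Av(x_0)$, while the supersolution property gives $p^2\ge2Av(x_0)$ for all $p\in(p_-,p_+)$. This is impossible, so $S_Tg$ has no convex corners.
\end{remark}

\section{The critical order and backward uniqueness}\label{sec:unique}

We consider the function \eqref{Theta} for $\beta\le\gamma<1+\beta$. Observe that $\Theta(\beta,\beta)=1/2$, $\Theta(\beta,1)=0$ and $\Theta(\beta,\gamma)<0$ for $\gamma>1$.

\begin{lemma}\label{critical}
There is a unique $\beta_*\in(0,1)$ with $\max_{\beta_*\le\gamma\le1}\Theta(\beta_*,\gamma)=1$. If $\beta\le\beta_*$, then $\Theta(\beta,\gamma)\ge1$ for some $\gamma\in(\beta,1)$. If $\beta>\beta_*$, then $\Theta(\beta,\gamma)<1$ for all $\gamma\in[\beta,1+\beta)$.
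\end{lemma}
\begin{proof}
The function $\Theta^*(\beta)=\max_{\beta\le\gamma\le1}\Theta(\beta,\gamma)$ is continuous and tends to $+\infty$ as $\beta\to0$. Let $\beta\le\gamma<1$. The log-convexity of $\Gamma$ gives $\Gamma(1-\beta)\Gamma(1+\beta-\gamma)\le\Gamma(1)\Gamma(1-\gamma)$, so $\Theta\le\gamma/(2\beta)$. Hence $\Theta^*<1$ on $[1/2,1)$. If $\beta\le1/2$, then, with $\psi=\Gamma'/\Gamma$,
\[
\partial_\beta\log\Theta=-\frac1\beta+\psi(1+\beta-\gamma)-\psi(1-\beta)\le-2+\psi(1)-\psi(1/2)=-2+2\log2<0.
\]
Thus $\Theta^*$ is strictly decreasing on $(0,1/2]$, and the lemma follows.
\end{proof}

Numerical evaluation, which is not used in the proofs, gives $\beta_*\approx0.235$, the maximum being attained at $\gamma\approx0.67$.

We now measure time backward from $T$. For a function $f$ on $[0,\infty)$ set
\[
\cD f(r)=\int_r^\infty\big(f(r)-f(\rho)\big)\nu(\rho-r)\,d\rho .
\]
If $f(r)=w(T-r)$, then $\cD f(r)=\Gamma(1-\beta)\,\fd w(T-r)$ for $0\le r<T$. We also introduce the kernel $\nu_r(\rho)=\nu(\rho-r)-\nu(\rho)$, $\rho>r>0$, and the operators
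\[
\cP f(r)=r^{-\beta}f(r)+\int_r^\infty\big(f(r)-f(\rho)\big)\nu_r(\rho)\,d\rho,\qquad
\cI f(r)=\int_0^rf(\rho)\nu(\rho)\,d\rho .
\]
The kernel $\nu_r$ is positive and decays like $\rho^{-2-\beta}$.

\begin{lemma}\label{ident}
\begin{itemize}
\item[(i)] If $f$ is bounded, continuous, and Lipschitz continuous in right neighborhoods of $0$ and of $r>0$, then
\[
\cD f(r)-\cD f(0)=\cP f(r)-r^{-\beta}f(0)+\cI[f-f(0)](r).
\]
\item[(ii)] If $f(r)=r^\gamma$ with $\beta<\gamma<1+\beta$, then
\[
\cI f(r)=\frac{\beta}{\gamma-\beta}\,r^{\gamma-\beta},\qquad \cP f=\big(2\Theta(\beta,\gamma)-1\big)\,\cI f .
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), write $\nu(\rho-r)=\nu_r(\rho)+\nu(\rho)$ in $\cD f(r)$ and add $-\cD f(0)=\int_0^\infty(f-f(0))\nu$. The two integrals over $(r,\infty)$ against $\nu$ add up to $r^{-\beta}(f(r)-f(0))$.

In (ii) the first formula is clear, and by scaling we may take $r=1$. Integrating by parts and setting $\rho=1/s$,
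\[
\cP f(1)=1-\gamma\int_1^\infty\rho^{\gamma-1}\big((\rho-1)^{-\beta}-\rho^{-\beta}\big)d\rho
=1-\gamma\int_0^1s^{\beta-\gamma-1}\big((1-s)^{-\beta}-1\big)ds .
\]
The last integral is analytic in $\gamma<1+\beta$. For $\gamma<\beta$, and therefore also for $\beta<\gamma<1+\beta$, it equals
\[
\frac1{\beta-\gamma}\Big(\frac{\Gamma(1+\beta-\gamma)\Gamma(1-\beta)}{\Gamma(1-\gamma)}-1\Big).
\]
Hence $\cP f(1)=1+(2\beta\Theta-\gamma)/(\gamma-\beta)=\beta(2\Theta-1)/(\gamma-\beta)$.
\end{proof}

The main estimate holds in any Banach space.

\begin{proposition}\label{banach}
Let $\gamma\in(\beta,1)$ satisfy $\Theta(\beta,\gamma)\ge1$. Let $X$ be a real Banach space and let $w\in C([0,T];X)$ be locally Lipschitz continuous on $(0,T]$, with
\[
\|w(t)-w(T)\|\le L\,(T-t)/T\qquad\text{for }0\le t\le T.
\]
Assume that for every $t\in(0,T)$ with $w(t)\ne0$ there is $\xi\in X^*$ such that
\begin{equation}\label{accretive}
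\|\xi\|=1,\qquad\langle\xi,w(t)\rangle=\|w(t)\|,\qquad\langle\xi,\fd w(t)\rangle\le0 .
\end{equation}
Then, with $E=\|w(T)\|+T^\beta\|\fd w(T)\|$ and $C=C(\beta,\gamma)$,
\[
\|w(0)\|\le C\big(E+E^{1-\gamma}L^\gamma\big).
\]
\end{proposition}
\begin{proof}
By scaling we may assume $T=1$. The function $W(r)=w(1-r)$ is constant for $r\ge1$. Fix $\delta\in(0,1]$ and let
\[
\Lambda=\max_{\rho\ge\delta}\rho^{-\gamma}\|W(\rho)\|\ge\|w(0)\|.
\]
We may assume $\Lambda>0$. The maximum is attained at some $r\in[\delta,1]$. There is $\xi\in X^*$ of norm one such that $f=\langle\xi,W\rangle$ satisfies
\[
f(r)=\Lambda r^\gamma,\qquad\cD f(r)\le0 .
\]
Indeed, this is \eqref{accretive} if $r<1$, while $\cD f(1)=0$ for every $\xi$. Moreover $|f(\rho)|\le\Lambda\rho^\gamma$ for $\rho\ge\delta$.

Set $q=\beta/(\gamma-\beta)$. Since $\nu_r>0$ and $\Theta\ge1$, Lemma \ref{ident}(ii) gives $\cP f(r)\ge\Lambda qr^{\gamma-\beta}$. Splitting the integral at $\delta$, we also have
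\[
\cI[f-f(0)](r)\ge-\frac{\beta L}{1-\beta}\delta^{1-\beta}-\Lambda q\big(r^{\gamma-\beta}-\delta^{\gamma-\beta}\big)-f(0)\big(\delta^{-\beta}-r^{-\beta}\big).
\]
When these inequalities are inserted in Lemma \ref{ident}(i), the terms containing $r$ cancel and we are left with
\[
\Lambda q\,\delta^{\gamma-\beta}\le|\cD f(0)|+|f(0)|\delta^{-\beta}+\frac{\beta L}{1-\beta}\delta^{1-\beta}.
\]
Thus $\|w(0)\|\le C\delta^{-\gamma}(E+L\delta)$ for all $\delta\in(0,1]$. If $E=0$ we let $\delta\to0$. Otherwise we take $\delta=\min\{1,E/L\}$.
\end{proof}

\begin{theorem}\label{unique}
Assume \eqref{H1}--\eqref{H2}, $0<\beta\le\beta_*$ and $T>0$. Then $S_T$ is a bijection from $C(\T^d)$ onto $\cV$. Moreover, let $\gamma\in(\beta,1)$ satisfy $\Theta(\beta,\gamma)\ge1$. If $v=S_Tg$ and $\tilde v=S_T\tilde g$, then
\begin{equation}\label{stab}
\|g-\tilde g\|\le C\big(E+E^{1-\gamma}R^\gamma\big),
\end{equation}
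where $C$ depends only on $\beta$ and $\gamma$, and
\[
E=\|v-\tilde v\|+T^\beta\|Av-A\tilde v\|,\qquad R=T^\beta\big(\|Av\|+\|A\tilde v\|\big).
\]
\end{theorem}
\begin{proof}
We apply Proposition \ref{banach} to $w(t)=S_tg-S_t\tilde g$ in $X=C(\T^d)$. By Proposition \ref{reg}, $w$ is locally Lipschitz continuous for $t>0$ and $\fd w(t)=AS_t\tilde g-AS_tg$. If $\|w(t)\|=\max w(t)$, Lemma \ref{kato} gives \eqref{accretive} with $\xi$ the evaluation at a suitable maximum point. Otherwise we exchange the two solutions and change the sign of $\xi$.

By \eqref{apriori}, $M=\|g-v\|\le\Gamma(1-\beta)T^\beta\|Av\|$. Monotonicity and \eqref{est} then give
\[
\|S_tg-S_Tg\|\le M\min\{1,\,C_\beta\log(T/t)\}\le CR\,(T-t)/T,
\]
and the same holds for $\tilde g$. So we can take $L=2CR$, which proves \eqref{stab}. If $v=\tilde v$, then $Av=A\tilde v$ and $E=0$. Hence $S_T$ is injective, and it is onto by Theorem \ref{reach}.
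\end{proof}

\begin{remark}
Condition \eqref{accretive} holds for the difference of two solutions of $\fd u+A(t)u=0$, $0<t\le T$, whenever the operators $A(t)$ are single-valued and accretive in a Banach space. Hence, for $\beta\le\beta_*$, all these equations have the backward uniqueness property among solutions which are continuous on $[0,T]$ and locally Lipschitz continuous on $(0,T]$.
\end{remark}

\section{A counterexample above the critical order}\label{sec:example}

\begin{theorem}\label{sharp}
Let $\beta_*<\beta<1$, $d\ge3$ and $T>0$. There are a Hamiltonian $H(x,p)$ satisfying \eqref{H1}--\eqref{H2}, convex and of quadratic growth in $p$, and Lipschitz continuous functions $g\ne\tilde g$ on $\T^d$ such that $S_Tg=S_T\tilde g$.
\end{theorem}

The proof of Proposition \ref{banach} shows what the difference $W(x,r)$ of two such solutions should look like. At the point $x$ where $W(\cdot,r)$ is largest, $W(x,\rho)$ should be close to $\|W(\rho)\|$ for $\rho>r$ and to $-\|W(\rho)\|$ for $\rho<r$. A wave of almost square shape rotating on a circle behaves in this way. We first choose its amplitude, then build the wave, and finally realize it as the difference of two solutions of a convex equation. From now on $\beta>\beta_*$ and $\gamma_0=1+\beta/2$.

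\subsection{The amplitude}

\begin{lemma}\label{profile}
There are $\phi\in C^\infty([0,\infty))$ and constants $c>0$, $\eta\in(0,1)$, $r_0\in(0,1/2)$ such that $\phi(r)=r$ on $[0,1]$, $\phi(r)=cr^\beta$ for large $r$, $\beta\le r\phi'/\phi\le\gamma_0$, and
\begin{align}
\cP\phi(r)-\cI\phi(r)&\le-\eta\,r^{-\beta}\phi(r)&&\text{for }r>0,\label{P1}\\
\cP\phi(r)+\cI\phi(r)&\le-\eta\,r&&\text{for }0<r\le2r_0.\label{P2}
\end{align}
\end{lemma}
\begin{proof}
Fix a smooth $\sigma:\R\to[\beta,\gamma_0]$ with $\sigma=1$ on $(-\infty,0]$, $\sigma>1$ on $(0,1)$ and $\sigma=\beta$ on $[2,\infty)$. Set
\[
\phi_N(r)=\exp\int_0^{\log r}\sigma(s/N)\,ds .
\]
We show that $\phi=\phi_N$ satisfies \eqref{P1} and \eqref{P2} for large $N$; the other properties are clear.

Suppose that there is no $\eta>0$ for which \eqref{P1} holds for all large $N$. By scaling, there are $N_k\to\infty$ and $r_k>0$ such that the functions $f_k(\rho)=\phi_{N_k}(r_k\rho)/\phi_{N_k}(r_k)$ satisfy $\liminf_k(\cP-\cI)f_k(1)\ge0$. Along a subsequence $\sigma(N_k^{-1}\log r_k)\to\gamma\in[\beta,\gamma_0]$, and then $f_k(\rho)\to\rho^\gamma$ pointwise. Both integrands in
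\[
(\cP-\cI)f_k(1)=1-\int_1^\infty(f_k-1)\,\nu_1\,d\rho-\int_0^1f_k\,\nu\,d\rho
\]
are nonnegative. By Fatou's lemma and Lemma \ref{ident}(ii), the upper limit is $-\infty$ if $\gamma=\beta$, and at most $2\beta(\Theta(\beta,\gamma)-1)/(\gamma-\beta)$ otherwise. This number is negative by Lemma \ref{critical}, a contradiction.

Since $\Theta(\beta,1)=0$, the operator $\cP+\cI$ annihilates the function $r$. Hence, as $r\to0$,
\[
\frac{(\cP+\cI)\phi_N(r)}r=-\int_1^\infty\big(\phi_N(\rho)-\rho\big)\frac{\nu_r(\rho)}r\,d\rho\longrightarrow-\beta(1+\beta)\int_1^\infty\frac{\phi_N(\rho)-\rho}{\rho^{2+\beta}}\,d\rho .
\]
We have $\phi_N(\rho)\ge\rho$ on $[1,e^N]$ and, for large $N$, $\phi_N(\rho)\ge2\rho$ on $[e^{N/2},e^N]$. The last integral is then at least $(e^{-\beta N/2}-2e^{-\beta N})/\beta$, which is positive for large $N$. Fixing such an $N$ and decreasing $\eta$, we obtain \eqref{P2}.
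\end{proof}

Note that $r^{-\beta}\phi(r)$ is nondecreasing and bounded by $c$.

\subsection{The rotating wave}

\begin{proposition}\label{wave}
There are $T>0$ and functions $a(t)>0$, $b(x,t)$, $w(x,t)$, smooth in the variables $(x,t^\beta)\in\T\times[0,T^\beta]$, such that
\[
\fd w+b\,\partial_xw+a\,w=0\quad\text{in }\T\times(0,T],\qquad w(\cdot,0)\not\equiv0,\qquad w(\cdot,T)\equiv0 .
\]
\end{proposition}
\begin{proof}
The construction depends on a large $T$ and on a small $\kappa\in(0,1/4]$, chosen in this order.

\emph{Step 1: definition of $w$.} Let $\phi_T\le\phi$ be a continuous function on $[0,\infty)$ with the following properties. It equals $\phi$ on $[0,T/2]$, it is smooth with positive derivative on $[0,T)$, it is constant on $[T,\infty)$, and for some $\lambda>0$
\[
\phi_T(r)=\phi_T(T)-\lambda(T-r)^\beta\qquad\text{in a left neighborhood of }T.
\]
Set
\[
m(r)=\cI\phi_T(r),\qquad2h=m(\infty),\qquad m_0=m(r_0),\qquad m_1=2h-m(T/2).
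\]
Then $m_0$ is independent of $T$, $m_1\le\phi(T)(T/2)^{-\beta}\le2c$, and $h\to\infty$ as $T\to\infty$. Let
\[
\eps=\frac{\beta c}h,\qquad C_0=8\int_1^\infty\rho^{\gamma_0}\log\rho\ \nu_1(\rho)\,d\rho<\infty,
\]
and fix $T\ge2$ so large that
\begin{equation}\label{choiceT}
h>16(m_0+3c+1),\qquad C_0\eps\le\eta r_0^\beta/2 .
\end{equation}
In particular $\eps<\beta$. Take a smooth $\vartheta:\R\to\R$ such that
\[
\vartheta(s+h)=\vartheta(s)+\tfrac12,\qquad\vartheta=0\ \text{ on }[-m_1,m_0],\qquad0<\vartheta'\le\tfrac1h\ \text{ on }(m_0,h-m_1).
\]
The phase $\theta(r)=\vartheta(m(r))$ is smooth, equals $0$ on $[0,r_0]$ and $1$ on $[T/2,\infty)$, and satisfies $0\le\theta'(r)\le\eps/r$.

The shape $F$ of the wave is defined by $F(0)=1$, $F(s+\frac12)=-F(s)$ and
\[
F'(s)=-\kappa\sin2\pi s-\zeta(s)\qquad\text{on }[0,\tfrac12],
\]
where $\zeta\ge0$ is smooth, compactly supported in $(\frac12-\kappa,\frac12)$, and such that $F(\frac12)=-1$. Then $F$ is smooth and $1$-periodic, $|F|\le1$, and $F'$ vanishes only on $\frac12\mathbb{Z}$, where it has simple zeros. Moreover
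\begin{equation}\label{shape}
F'(s)\ge-\kappa,\ \ F(s)\ge1-\kappa s\ \ \text{ on }[0,\tfrac12-\kappa],\qquad F\le-1+\kappa\ \ \text{ on }[-\tfrac12,-\kappa].
\end{equation}
We define
\[
W(x,r)=\phi_T(r)F(\theta(r)-x),\qquad w(x,t)=W(x,T-t).
\]
Clearly $w(\cdot,T)\equiv0$ and $w(\cdot,0)\not\equiv0$. The change of variable $s=m(\rho)$ and the symmetries of $\vartheta$ and $F$ give
\begin{equation}\label{moment}
-\cD W(x,0)=\int_0^\infty W(x,\rho)\nu(\rho)\,d\rho=\int_0^{2h}F(\vartheta(s)-x)\,ds=0 .
\end{equation}

\emph{Step 2: the Caputo derivative is negative at the crest.} For $0<r<T$ set
\[
f_r(\rho)=W(\theta(r),\rho)=\phi_T(\rho)F\big(\theta(\rho)-\theta(r)\big),\qquad Z(r)=\cD f_r(r).
\]
We claim that, if $\kappa$ is small enough,
\begin{equation}\label{crest}
Z<0\ \text{ on }(0,T),\qquad Z(r)\le-\eta r/2\ \text{ on }(0,r_0].
\end{equation}

Suppose first that $\theta(r)\ge3/4$. Then $0\le\theta(\rho)-\theta(r)\le1/4$ for $\rho\ge r$, and \eqref{shape} gives
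\[
f_r'(\rho)\ge\frac{\phi(\rho)}\rho\big(\beta(1-\kappa)-\kappa\eps\big)>0\qquad\text{for }r\le\rho\le T/2 .
\]
Beyond $T/2$ the phase is constant. So $f_r$ is strictly increasing on $[r,T]$ and constant afterwards, and $Z(r)<0$.

In the rest of this step $\theta(r)\le3/4$, so that $\eps\log(T/(2r))\ge1/4$. By \eqref{moment} and Lemma \ref{ident}(i),
\begin{equation}\label{split}
Z(r)=\cP\phi(r)+\cI f_r(r)+\mathcal R(r),\qquad\mathcal R(r)=\int_r^\infty(\phi-f_r)\,\nu_r\,d\rho .
\end{equation}
For $\rho\ge r$ we have $0\le\phi(\rho)-f_r(\rho)\le8\eps\,\phi(\rho)\log(\rho/r)$. Indeed, if $\eps\log(\rho/r)\le1/4$, then $\rho\le T/2$ and this follows from \eqref{shape}; otherwise it follows from $|f_r|\le\phi$. Since $\phi(\rho)\le\phi(r)(\rho/r)^{\gamma_0}$, we deduce from \eqref{choiceT} that
\begin{equation}\label{rem}
\mathcal R(r)\le C_0\eps\,r^{-\beta}\phi(r)\le\frac\eta2\,r_0^\beta\,r^{-\beta}\phi(r).
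\end{equation}
Next, by \eqref{moment},
\[
\cI f_r(r)=\int_0^{m(r)}F\big(\vartheta(s)-\theta(r)\big)ds=-\int_{m(r)}^{2h}F\big(\vartheta(s)-\theta(r)\big)ds .
\]
We apply \eqref{shape} to the first integral if $\theta(r)\le1/2$, and to the second otherwise. This gives
\begin{equation}\label{flip}
\cI f_r(r)\le2|J_r|-(1-\kappa)\times
\begin{cases}
m(r)&\text{if }\theta(r)\le1/2,\\
2h-m(r)&\text{if }\theta(r)>1/2.
\end{cases}
\end{equation}
Here $J_r$ is the part of the interval of integration on which $\vartheta(s)-\theta(r)$ belongs to $(-\kappa,0]$ in the first case, and to $(\frac12-\kappa,\frac12]$ in the second. We distinguish three ranges of $r$.

\emph{(a) $r\le2r_0$.} If $r\ge r_0$, then $\mathcal R(r)\le\eta r/2$ by \eqref{rem}. If $r<r_0$, then $f_r=f_{r_0}$, and this function equals $\phi$ on $[0,r_0]$. The convexity of $\nu$ gives $\nu_r\le(r/r_0)\nu_{r_0}$ on $(r_0,\infty)$, so again $\mathcal R(r)\le(r/r_0)\mathcal R(r_0)\le\eta r/2$. Since $\cI f_r\le\cI\phi$, \eqref{split} and \eqref{P2} yield $Z(r)\le-\eta r/2$.

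\emph{(b) $r\ge2r_0$ and $\theta(r)\le1/4$.} Here $m(r)=\cI\phi(r)$ varies in a compact subset of $(m_0,h-m_1)$, where $\vartheta'>0$. Hence $|J_r|\to0$ uniformly as $\kappa\to0$. By \eqref{P1} and \eqref{split}--\eqref{flip},
\[
Z(r)\le-\frac\eta2\,r^{-\beta}\phi(r)+\kappa h+2|J_r|\le-\frac\eta2\,r_0^{1-\beta}+\kappa h+2|J_r|,
\]
which is negative for small $\kappa$.

\emph{(c) $1/4\le\theta(r)\le3/4$.} Since $\vartheta'\le1/h$, both $m(r)$ and $2h-m(r)$ are at least $h/4$. The maximal intervals on which $\vartheta$ is constant have length $m_0+m_1$. By compactness, for small $\kappa$ we have $|J_r|\le m_0+2c+1$ for all $r$. Finally $\cP\phi(r)\le r^{-\beta}\phi(r)\le c$, because $\phi$ is increasing, and $\mathcal R(r)\le c$. Hence $Z(r)\le2(m_0+3c+1)-h/8<0$. This proves \eqref{crest}.

\emph{Step 3: the coefficients.} The function $w+\lambda t^\beta F(-x)$ is smooth on $\T\times[0,T]$ and independent of $t$ for small $t$. Therefore $\fd w$ extends smoothly to $\T\times[0,T]$ and equals $-\lambda\Gamma(1+\beta)F(-x)$ for small $t$. By \eqref{moment} it vanishes at $t=T$, and $\phi_T(T-t)=T-t$ for $t$ near $T$. It follows that
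\[
z(x,t)=\frac{\fd w(x,t)}{\phi_T(T-t)}
\]
is smooth in $(x,t^\beta)\in\T\times[0,T^\beta]$. Set $X(t)=\theta(T-t)$ and $a(t)=-z(X(t),t)$. By \eqref{crest} and the formula for small $t$, we have $a>0$ on the closed interval $[0,T]$.

The function $z(x,t)+a(t)F(X(t)-x)$ vanishes at $x=X(t)$. It changes sign under $x\mapsto x+\frac12$, so it also vanishes at $x=X(t)+\frac12$. These are the zeros of $F'(X(t)-x)$, and they are simple. Hence
\[
b(x,t)=\frac{z(x,t)+a(t)F(X(t)-x)}{F'(X(t)-x)}
\]
is smooth in $(x,t^\beta)$. Since $\partial_xw=-\phi_T(T-t)F'(X(t)-x)$, the equation follows.
\end{proof}

\subsection{The convex Hamiltonian}

We add two space variables. The derivative with respect to the first serves as a clock and removes the dependence of $a$ and $b$ on time. The second turns the term $aw$ into transport towards a shock.

\begin{proof}[Proof of Theorem \ref{sharp}]
It suffices to treat $d=3$, the value of $T$ given by Proposition \ref{wave}, arbitrary periods, and a Hamiltonian which is only bounded below. The general case follows by rescaling $t$ and the space variables, and by adding $\sum_{i>3}p_i^2$ and a constant to $H$.

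\emph{Step 1: two classical solutions in $\Omega=\T\times[-1,1]^2$.} The function
\[
\ell(t)=\sum_{n\ge0}\frac{(-t^\beta)^n}{\Gamma(1+n\beta)}
\]
solves $\fd\ell=-\ell$. It is a completely monotone function of $t^\beta$ \cite{p}, so $0<\ell\le1$ and its derivative with respect to $t^\beta$ is negative. Let $e(t)$, also an entire function of $t^\beta$, solve $\fd e=\ell^2/4$. Since $t^\beta\mapsto\ell$ is a diffeomorphism, there are smooth functions $\hat a(p_2)$, $\hat b(x_1,p_2)$, $\hat w(x_1,p_2)$, compactly supported in $p_2$, which for $p_2=\ell(t)$, $0\le t\le T$, reduce to $a(t)$, $b(x_1,t)$, $w(x_1,t)$.

Fix $\mu>0$ with $\mu\max|w|<\frac34\min a$, and set
\begin{gather*}
\Pi(x,p)=\chi(p_1,p_3)\Big[\big(\hat b-\mu x_3\,\partial_{x_1}\hat w\big)p_1+\big(x_3\hat a-\mu\hat w\big)p_3\Big],\\
H_0(x,p)=x_2p_2+\frac{p_2^2}4+\Lambda(p_1^2+p_3^2)+\Pi(x,p).
\end{gather*}
Here $\chi$ is a smooth cutoff function, equal to $1$ near the origin, whose support is so small that $|\partial_{p_2}^2\Pi|\le1/4$. Since $\Pi$ does not depend on $\Lambda$ and has bounded second derivatives, $H_0$ is convex in $p$ for large $\Lambda$. Define
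\[
u^0(x,t)=\ell(t)x_2-e(t),\qquad u^1(x,t)=u^0(x,t)+\frac\mu\Lambda\,x_3\,w(x_1,t).
\]
For large $\Lambda$, $\chi=1$ near all values of $(\partial_{x_1}u^k,\partial_{x_3}u^k)$. Substitution gives
\[
\fd u^0+H_0(x,Du^0)=0,\qquad\fd u^1+H_0(x,Du^1)=\frac\mu\Lambda\,x_3\big(\fd w+b\,\partial_{x_1}w+aw\big)=0,
\]
and, for $k=0,1$,
\[
\partial_{p_2}H_0(x,Du^k)=x_2+\frac\ell2+O(\Lambda^{-1}),\qquad\partial_{p_3}H_0(x,Du^k)=ax_3+(2k-1)\mu w .
\]
Let $G=x_2^2+x_3^2$, $U^k=u^k+G$ and $H_1(x,p)=H_0(x,p-DG(x))$. Then $U^k$ solves the equation with Hamiltonian $H_1$. Fixing $\Lambda$ large enough, we have for $n=2,3$
\begin{equation}\label{outflow}
x_n\,\partial_{x_n}U^k>0,\qquad x_n\,\partial_{p_n}H_1(x,DU^k)>0\qquad\text{whenever }|x_n|\ge3/4 .
\end{equation}

\emph{Step 2: a Hamiltonian which is even near the boundary.} We use monotone envelopes, as in the theory of junction conditions \cite{im}. For $s\in\R$ let
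\[
I_{-1}(s)=(-\infty,-|s|],\qquad I_0(s)=\{s\},\qquad I_1(s)=[|s|,\infty),
\]
and for $i,j\in\{-1,0,1\}$ set
\[
H_{ij}(x,p)=\min\big\{H_1(x,p_1,q_2,q_3):\ q_2\in I_i(p_2),\ q_3\in I_j(p_3)\big\}.
\]
Each $I_i$ has a convex graph, so $H_{ij}$ is convex in $p$. Take a smooth partition of unity $\chi_{-1},\chi_0,\chi_1$ on $[-1,1]$, with $\chi_{\pm1}$ supported in $\pm[3/4,1]$ and equal to $1$ near $\pm1$. Define
\[
H(x,p)=\sum_{i,j}\chi_i(x_2)\chi_j(x_3)H_{ij}(x,p).
\]
This function is convex in $p$, and it is even in $p_n$ near $x_n=\pm1$, $n=2,3$.

Let $Q(p)=p_2^2/4+\Lambda(p_1^2+p_3^2)$. Both $H_1-Q$ and $D_xH_1$ are $O(1+|p|)$. A minimizer $q=(p_1,q_2,q_3)$ in the definition of $H_{ij}$ satisfies $Q(q)\ge Q(p)$, and some admissible $q$ has $Q(q)=Q(p)$. It follows that the minimizer is $O(1+|p|)$, that $H_{ij}=Q+O(1+|p|)$, and that $H_{ij}$ is Lipschitz continuous in $x$ with constant $C(1+|p|)$. Writing $H-Q=\sum\chi_i\chi_j(H_{ij}-Q)$, we see that $H$ has the last two properties as well.

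If $\chi_i(x_2)\chi_j(x_3)\ne0$ and $p=DU^k(x,t)$, then by \eqref{outflow} and convexity the minimum defining $H_{ij}(x,p)$ is attained at $(q_2,q_3)=(p_2,p_3)$. Hence
\begin{equation}\label{classical}
\fd U^k+H(x,DU^k)=0\qquad\text{in }\Omega\times(0,T].
\end{equation}

\emph{Step 3: reflection.} Extend $U^k$ by even reflections across the planes $x_2=\pm1$ and $x_3=\pm1$, so that it has period $4$ in $x_2$ and $x_3$. Extend $H$ by the same reflections, acting also on $p$. By Step 2 the extended Hamiltonian is continuous, convex, coercive and of quadratic growth, and it satisfies \eqref{H1}.

Away from the planes of reflection, $U^k$ is a classical solution. On these planes $U^k(\cdot,t)$ has a strictly concave corner, by \eqref{outflow}. There its subdifferential is empty, and its superdifferential is the convex hull of the two or four one-sided gradients. By \eqref{classical} and convexity, $\fd U^k+H(x,p)\le0$ on this hull. Lemma \ref{slices} shows that $U^0$ and $U^1$ are viscosity solutions, so by Proposition \ref{wellposed} and continuity $U^k(T)=S_TU^k(0)$.

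In $\Omega$ we have $U^1-U^0=\mu\Lambda^{-1}x_3w(x_1,t)$. Hence the two initial data, which are Lipschitz continuous, are different, while $U^0(T)=U^1(T)$.
\end{proof}

\begin{remark}
Theorem \ref{sharp} shows that $\beta_*$ is optimal in the class \eqref{H1}--\eqref{H2}, even among convex Hamiltonians. The example uses three space dimensions and the dependence of $H$ on $x$. For $d\le2$, or for Hamiltonians independent of $x$, Theorems \ref{reach} and \ref{unique} apply, but we do not determine whether uniqueness persists for some $\beta>\beta_*$.
\end{remark}

\end{document}
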